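# Over Finite Homogeneous Models, Adding *Meets* to the Logic of Prefixes and Infixes Costs a Binomial Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over finite homogeneous models, satisfiability for the interval temporal logic of prefixes and infixes is PSPACE-complete. Bozzelli, Montanari, Peron, and Sala showed that it becomes EXPSPACE-complete once the relation *meets* is added. Their upper bound rests on models with $2^{2^{O(n^2)}}$ points, where $n$ is the number of distinct subformulas. We prove that this bound is optimal up to the constant in the top exponent, and that no algorithm works in space $2^{o(n^2)}$. We also determine how the cost of *meets* builds up. With $a\ge2$ distinct *meets* subformulas, prefix/infix nesting depth $d\ge6$, and $n$ at least a constant multiple of $a+d$, the logarithm of the worst-case size of a shortest model is $\binom{2^a+d}{d}$, up to a factor polynomial in $2^a+n$. If the number of *meets* subformulas is limited by a nondecreasing function of $n$, satisfiability is decidable in polynomial space if and only if that function is bounded.

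## 1 Introduction

Interval temporal logics evaluate formulas over stretches of time rather than instants. The reference formalism, Halpern and Shoham's logic $\mathsf{HS}$, is undecidable [7], and so is its fragment with the infix modality alone [9]. Over finite linear orders, decidability is restored by the *homogeneity assumption*, under which a proposition letter is true on an interval exactly when it is true at each of its points [12]. The question is then what each modality costs.

Under homogeneity, the logic $\mathsf{D}_{hom}$ of infixes and the logic $\mathsf{BD}_{hom}$ of prefixes and infixes are PSPACE-complete [2, 3]. Bozzelli, Montanari, Peron, and Sala [4, 5] proved that adding the modality $\langle A\rangle$ for *meets* yields an EXPSPACE-complete logic, $\mathsf{ABD}_{hom}$. The logic $\mathsf{BE}_{hom}$ of prefixes and suffixes was later shown to have the same complexity [6]. The proofs in [4] raise two questions.

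- **Is the small model theorem tight?** The model bound in [4] is $2^{2^{O(n^2)}}$, where $n$ counts distinct subformulas. The hardness proof does not use infixes, and it spends at least $c$ subformulas on a corridor of height $2^c$. It thus leaves room for a bound of $2^{2^{O(n)}}$.

- **How much of *meets* is needed to leave PSPACE?** The hardness proof uses a different $\langle A\rangle$-subformula for each bit of a counter. It does not tell us whether one such subformula, or a slowly growing number of them, would suffice.

We answer both questions over finite homogeneous models.

(i) The square is necessary. Shortest models can have $2^{2^{\Omega(n^2)}}$ points, and satisfiability cannot be decided in space $2^{o(n^2)}$. To our knowledge, earlier lower bounds do not go beyond a linear exponent. The square is caused by infixes together with shared subformulas: it disappears if infixes are dropped or if formulas are measured by their parse trees.

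(ii) With a fixed number $a$ of $\langle A\rangle$-subformulas, satisfiability is PSPACE-complete. For $a\geq 3$, the exponent of its nondeterministic space complexity lies between $2^a-3$ and $2^a+2$. Any unbounded nondecreasing allowance of such subformulas takes the problem out of polynomial space, and logarithmically many make it EXPSPACE-complete.

Both answers come from one trade-off. With $a$ subformulas of the form $\langle A\rangle\psi$ and nesting depth $d$, a formula can carry about $\binom{2^a+d}{d}$ bits across a point of its model, and not many more. Theorem 1 makes this precise. None of the lower bounds needs a complexity assumption.

The proofs draw on three earlier ideas. Counting the shortest witnesses that cross a point comes from Della Monica, Montanari, Puppis, and Sala [6], who bound their number for $\mathsf{BE}_{hom}$ in terms of formula length. Cutting a word repeatedly at first occurrences is the prefix sampling of Bozzelli, Molinari, Montanari, and Peron [1]. The same binomial coefficient, with recursively defined extremal words similar to ours, appears in Masopust and Thomazo's work on piecewise testable languages [11], and Masopust and Krötzsch use those words in a hardness proof [10]. The main new ingredient is a formula that aligns two copies of such a word at the cost of a constant number of subformulas per level of the recursion.

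Section 2 defines the logic and states the results. Section 3 proves the lower bounds. Section 4 introduces a compressed representation of models, from which Section 5 derives the upper bounds. Section 6 discusses consequences and open questions.

## 2 The logic $\mathsf{ABD}_{hom}$

Formulas are generated from proposition letters $p$ by
$$\varphi ::= p \mid \neg\varphi \mid \varphi\vee\varphi \mid \langle A\rangle\varphi \mid \langle B\rangle\varphi \mid \langle D\rangle\varphi .$$
The other connectives, the constants $\top,\bot$, and the dual modalities $[B],[D]$ are defined as usual. We identify $\neg\neg\psi$ with $\psi$.

All models in this paper are finite and homogeneous. A *model* thus consists of points $0,\dots,N$, each carrying a set of letters. On an interval $[x,y]$, with $0\le x\le y\le N$:

- $p$ holds iff every point from $x$ to $y$ carries $p$;
- $\langle A\rangle\psi$ holds iff $\psi$ holds on some $[y,y']$ with $y\le y'$;
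- $\langle B\rangle\psi$ holds iff $\psi$ holds on some $[x,y']$ with $x\le y'<y$;
- $\langle D\rangle\psi$ holds iff $\psi$ holds on some $[x',y']$ with $x<x'\le y'<y$.

A model *of* $\varphi$ is one in which $\varphi$ holds on $[0,N]$. The formula $\pi=[B]\bot$ holds exactly on the intervals $[x,x]$.

Let $\mathrm{Cl}(\varphi)$ consist of the subformulas of $\varphi$ and their negations. We use four measures.

- The *size* $|\varphi|=|\mathrm{Cl}(\varphi)|/2$ counts distinct subformulas up to negation. This is the measure of [4], up to an additive constant.
- The *length* $\ell(\varphi)$ is the number of nodes of the parse tree. This is the measure of the journal version [5].
- $a(\varphi)$ is the number of distinct subformulas of the form $\langle A\rangle\psi$.
- The *depth* $d(\varphi)$ is the largest number of modalities $\langle B\rangle$ and $\langle D\rangle$ on a branch of the parse tree.

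Note that $a(\varphi)+d(\varphi)\le|\varphi|\le\ell(\varphi)$. An algorithm receives a formula as the list of its distinct subformulas, and its work space is measured in terms of $n=|\varphi|$.

Let $\mathrm{Len}(n,a,d)$ be the largest number of points of a shortest model, over all satisfiable $\varphi$ with $|\varphi|\le n$, $a(\varphi)\le a$, and $d(\varphi)\le d$. We prove the following three theorems.

**Theorem 1.** *There is a constant $\gamma$ such that, for all $a\ge2$, $d\ge6$, and $n\ge\gamma(a+d)$,*
$$\frac{1}{(2^a+d)^{8}}\binom{2^a+d}{d}\;\le\;\log_2\mathrm{Len}(n,a,d)\;\le\;2\,(2^a+n+1)^3\binom{2^a+d}{d}.$$

**Theorem 2.** *The worst-case number of points of a shortest model of a satisfiable formula is:*

1. *$2^{2^{\Theta(n^2)}}$ for formulas of size at most $n$;*
2. *$2^{2^{\Theta(\ell)}}$ for formulas of length at most $\ell$;*
3. *at most $2^{2^{O(n)}}$ for formulas of size at most $n$ without $\langle D\rangle$.*

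*Moreover, satisfiability is decidable in space $2^{O(n^2)}$, but not in space $2^{o(n^2)}$.*

**Theorem 3.**

1. *For each fixed $a$, satisfiability of formulas with $a(\varphi)\le a$ is PSPACE-complete and decidable in nondeterministic space $O(n^{2^a+2})$. If $a\ge3$, it is not decidable in nondeterministic space $O(n^r)$ for any $r<2^a-3$.*
2. *Let $g:\mathbb N\to\mathbb N$ be nondecreasing. Satisfiability of formulas with $a(\varphi)\le g(|\varphi|)$ is decidable in polynomial space iff $g$ is bounded. Under polynomial-time reductions, it is EXPSPACE-hard if $g(n)=\Omega(\log n)$, and it is not EXPSPACE-hard if $g(n)=o(\log n)$.*

We use three known results. The first is the PSPACE-hardness of $\mathsf D_{hom}$ [2]. The second is Savitch's theorem, $\mathrm{NSPACE}(S)\subseteq\mathrm{DSPACE}(S^2)$ [13]. The third is the hierarchy theorem, $\mathrm{NSPACE}(S)\not\subseteq\mathrm{NSPACE}(S')$ whenever $S'=o(S)$ [8]. The last two hold for space-constructible $S(m)\ge\log m$.

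## 3 Lower bounds for $\mathsf{ABD}_{hom}$ over finite linear orders

We reduce from a variant of corridor tiling. An *$L$-step* is a word $u_1v_1\cdots u_Lv_L\#$ with $u_i,v_i\in\{0,1\}$. Its *input* is $u_1\cdots u_L$ and its *output* is $v_1\cdots v_L$. An *$L$-history* is a nonempty concatenation of $L$-steps in which the output of each step is the input of the next.

**Problem 1.** Given $L\geq 1$ and a nondeterministic finite automaton $\mathcal A$ over $\{0,1,\#\}$, decide whether $\mathcal A$ accepts an $L$-history.

We write $|\mathcal A|$ for the number of states plus the number of transitions. The following encodings are standard.

**Lemma 1.**

1. *There is an automaton $\mathcal C$ that, for every $L$, accepts some $L$-history, but none with fewer than $2^L$ steps.*
2. *For every language in $\mathrm{NSPACE}(S)$, with $S(m)\ge m$, there is a constant $t$ with the following property. From a word $w$ of length $m$ one can build, in polynomial time and space $O(m^2)$, an automaton $\mathcal A_w$ of size $O(m)$ such that, for all $L\ge tS(m)$, $\mathcal A_w$ accepts an $L$-history iff $w$ is in the language.*

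*Proof.* Read inputs and outputs as numbers, least significant bit first. The automaton $\mathcal C$ checks that the first input is $0$, that every step adds $1$ modulo $2^L$, and that the last output is $0$.

For item 2, fix a one-tape machine for the language that uses $O(S(m))$ cells and makes at least one move. Code each symbol of a configuration by a fixed number of bits, using zeros for the blank, and ignore an incomplete group of bits at the end. A fixed automaton checks that each step codes a move and that the last output codes an accepting configuration. Intersect it with an automaton of size $O(m)$ checking that the first input codes the initial configuration on $w$. ∎

Fix $a\ge2$, $k\ge1$, and an automaton $\mathcal A$. Put
$$M=2^a-1,\qquad L=\binom{2^a+k-3}{k}.$$
We will describe the $L$-histories accepted by $\mathcal A$ with $O(a+k+|\mathcal A|)$ subformulas. The position of a bit within a step will have an address of $k$ digits, but each point will store only one digit.

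The *kinds* are $\mathit{in}$, $\mathit{out}$, and $\mathit{open}_j$, $\mathit{close}_j$ for $0\le j\le k$. A *symbol* is a kind with a *label* in $\{0,\dots,M\}$, written as a superscript. For $2\le c\le M$ we define *$(j,c)$-blocks*, also called blocks of *level* $j$.

- A $(k,c)$-block is a word $\mathit{open}_k^c\;\mathit{in}^u\;\mathit{out}^v\;\mathit{close}_k^c$ with $u,v\in\{0,1\}$.
- For $j<k$, a $(j,c)$-block is a word $\mathit{open}_j^c\;w_2\cdots w_c\;\mathit{close}_j^c$ in which each $w_h$ is a $(j+1,h)$-block.

Every label in a $(j,c)$-block is at most $c$. A *line* is a $(0,M)$-block. For example, when $a=k=2$, writing $\bullet$ for a pair $\mathit{in}\,\mathit{out}$, every line has the shape
$$\Big(^3\quad \big(^2\ (^2\bullet)^2\ \big)^2\quad \big(^3\ (^2\bullet)^2\ (^3\bullet)^3\ \big)^3\quad \Big)^3 .$$

A block of level $j$ in a line has an *address* $(c_1,\dots,c_j)$, where the block of level $i$ containing it is an $(i,c_i)$-block. The addresses of level $k$ are the nonincreasing sequences of length $k$ over $\{2,\dots,M\}$, and there are $L$ of them.

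The *trace* of a word replaces the symbols of kind $\mathit{in}$ and $\mathit{out}$ by their labels, replaces those of kind $\mathit{close}_0$ by $\#$, and erases the others. The traces of lines are exactly the $L$-steps.

Each point of a model will carry a symbol and a state of $\mathcal A$. The label is written in binary with letters $b_1,\dots,b_a$, least significant first. Each state is a letter. For each kind $\kappa$ there is a letter $p_\kappa$ that is *false* exactly at the points of that kind, and we abbreviate $\neg p_\kappa$ by $\kappa$. By homogeneity, $\kappa$ holds on an interval iff the interval contains a point of kind $\kappa$.

We use the following abbreviations.

- $[U]\psi=[B]\psi\wedge[D]\psi$. On $[0,N]$, it says that $\psi$ holds on all $[x,y]$ with $y<N$.
- $\mathit{left}(\psi)=\langle B\rangle(\pi\wedge\psi)$. It holds on $[x,y]$ iff $x<y$ and $\psi$ holds on $[x,x]$.
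- $\mathit{first}(\psi)=\psi\wedge[B]\neg\psi$. It holds on $[x,y]$ iff $y$ is the least point such that $\psi$ holds on $[x,y]$.
- $\mathit{eq}=\bigwedge_{i=1}^a\big(\mathit{left}(b_i)\leftrightarrow\langle A\rangle b_i\big)$. For $x<y$, it holds on $[x,y]$ iff $x$ and $y$ have the same label, since $\langle A\rangle b_i$ holds iff $y$ carries $b_i$.

The modality $\langle A\rangle$ will occur only inside $\mathit{eq}$. The shape of the lines is imposed by the conjunction $\psi_{\mathit{lines}}$ of four formulas.

- $\psi_{\mathit{one}}=[U](\pi\to\mathit{one})$, where the Boolean formula $\mathit{one}$ says that a point has exactly one kind and exactly one state.

- $\psi_{\mathit{ends}}=\mathit{left}(\mathit{init})\wedge\langle D\rangle\mathit{left}(\mathit{fin})$. Here $\mathit{init}$ says that a point carries $\mathit{open}_0^M$ and an initial state, and $\mathit{fin}$ says that it has kind $\mathit{close}_0$ and an accepting state. The second conjunct holds iff some point $e$ with $0<e\le N-2$ satisfies $\mathit{fin}$.

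- $\psi_{\mathit{match}}=[U]\bigwedge_{j=0}^k\big(\mathit{left}(\mathit{open}_j)\wedge\mathit{first}(\mathit{close}_j)\to\mathit{eq}\big)$. It gives a point of kind $\mathit{open}_j$ the same label as the next point of kind $\mathit{close}_j$.

- $\psi_{\mathit{next}}=[U](\langle D\rangle\top\wedge[D]\pi\to\mathit{next})$. The premise selects the intervals $[x,x+2]$. On such an interval, $\mathit{left}(p)$ reads a letter $p$ at $x$, and $\langle D\rangle p$ reads it at $x+1$. The formula $\mathit{next}$ is the Boolean combination of these tests that expresses the rules below. They are thereby enforced exactly for $x+1\le N-2$.

  - **(R1)** For $j<k$, kind $\mathit{open}_j$ is followed by $\mathit{open}_{j+1}^2$.
  - **(R2)** Kind $\mathit{open}_k$ is followed by $\mathit{in}^0$ or $\mathit{in}^1$, kind $\mathit{in}$ by $\mathit{out}^0$ or $\mathit{out}^1$, and kind $\mathit{out}$ by kind $\mathit{close}_k$.
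  - **(R3)** For $j>0$, $\mathit{close}_j^c$ is followed by $\mathit{close}_{j-1}^c$ or by $\mathit{open}_j^{c+1}$, the latter only if $c<M$.
  - **(R4)** Kind $\mathit{close}_0$ is followed by $\mathit{open}_0^M$.
  - **(R5)** The state at $x+1$ is reached from the state at $x$ by reading the trace of the symbol at $x+1$. If that trace is empty, the two states are equal.

**Lemma 2.** *In a model of $\psi_{\mathit{lines}}$, let $e\le N-2$ have kind $\mathit{close}_0$. Then the points $0,\dots,e$ spell a concatenation of lines.*

*Proof.* We show, by downward induction on $j$, that if $x\le e$ carries $\mathit{open}_j^c$ with $c\ge2$, then a $(j,c)$-block starts at $x$ and ends no later than $e$. Note that a point up to $e$ whose kind is not $\mathit{close}_0$ is smaller than $e$, so the rules apply to it.

For $j=k$, use (R2) and $\psi_{\mathit{match}}$. Let $j<k$. By (R1) and the induction hypothesis, a $(j+1,2)$-block starts at $x+1$. By (R3) and the induction hypothesis, a $(j+1,h)$-block is followed by a $(j+1,h+1)$-block or by $\mathit{close}_j^h$. The second case eventually occurs. That symbol is the first of kind $\mathit{close}_j$ after $x$, so $\psi_{\mathit{match}}$ gives $h=c$.

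The lemma follows from the case $j=0$, using $\psi_{\mathit{ends}}$ and (R4). ∎

It remains to connect the blocks that have the same address in consecutive lines. Define
$$\theta_0=\mathit{left}(\mathit{close}_0),\qquad \theta_{j+1}=\mathit{left}(\mathit{close}_{j+1})\wedge\mathit{eq}\wedge\langle D\rangle\theta_j .$$
Each level adds a constant number of subformulas, and reuses $\mathit{eq}$ to compare one more digit.

Suppose that the points $0,\dots,e$, with $e<N$, spell a concatenation of lines. If $x\le e$ is the last point of a block, let $\tau(x)$ be the *first* point of the block with the same address in the next line. If $x$ is in the last line, let $\tau(x)=\infty$. All lines have the same shape, so $\tau$ is nondecreasing on the points of kind $\mathit{close}_j$, for each $j$. Throughout, $\min\emptyset=\infty$.

**Lemma 3.** *Let $0\le j\le k$ and $x\le e$.*

1. *If $x$ has kind $\mathit{close}_j$, then $\min\{y\le e:\theta_j\text{ holds on }[x,y]\}=\tau(x)$.*
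2. *If $x$ lies in a block of level $j$ with last point $\hat x>x$, and $x\le y\le e+1$, then $\langle D\rangle\theta_j$ holds on $[x,y]$ iff $y>\tau(\hat x)$.*

*Proof.* Item 1 holds for $j=0$, since the next line, if there is one, starts at $x+1$.

Assume item 1 for $j$. Every interval satisfying $\theta_j$ starts at a point of kind $\mathit{close}_j$. Hence $\langle D\rangle\theta_j$ holds on $[x,y]$ iff $\tau(x')<y$ for some $x'$ of that kind with $x<x'\le e$. The first such $x'$ is $\hat x$, and $\tau$ is nondecreasing. This proves item 2 for $j$.

Assume item 2 for $j<k$. Let $x$ carry $\mathit{close}_{j+1}^c$, and let $\hat x$ end the block of level $j$ that contains $x$. For $x<y\le e$, the formula $\theta_{j+1}$ holds on $[x,y]$ iff $y>\tau(\hat x)$ and $y$ has label $c$. If $x$ is in the last line, there is no such $y$. Otherwise, the word starting at $\tau(\hat x)$ has the form $\mathit{open}_j^{c'}w_2\cdots w_c\cdots$ with $c'\ge c$. All labels in $w_2\cdots w_{c-1}$ are smaller than $c$. So the least such $y$ is the first point of $w_c$, which is $\tau(x)$. This proves item 1 for $j+1$. ∎

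We can now define
$$\psi_{\mathit{copy}}=[U]\big(\mathit{left}(\mathit{out})\wedge\mathit{first}(\langle D\rangle\theta_k)\to\mathit{eq}\big),\qquad \varphi_{a,k,\mathcal A}=\psi_{\mathit{lines}}\wedge\psi_{\mathit{copy}} .$$

**Theorem 4.** *Let $a\geq2$, $k\geq1$, and $L=\binom{2^a+k-3}{k}$. The formula $\varphi_{a,k,\mathcal A}$ is satisfiable iff $\mathcal A$ accepts an $L$-history, and each of its models is at least as long as some accepted $L$-history. It has size $O(a+k+|\mathcal A|)$, depth $k+5$, and exactly $a$ subformulas of the form $\langle A\rangle\psi$. For fixed $k$ and $\mathcal A$, its length is $O(a)$.*

*Proof.* Suppose that $0,\dots,e$ spell a concatenation of lines, and let $x\le e$ have kind $\mathit{out}$. Its block of level $k$ ends at $x+1$. By Lemma 3, for $y\le e+1$, the formula $\mathit{first}(\langle D\rangle\theta_k)$ holds on $[x,y]$ iff $y=\tau(x+1)+1$. This is the point of kind $\mathit{in}$ with the same address in the next line. So the implication in $\psi_{\mathit{copy}}$ holds on all intervals within $[0,e+1]$ iff the trace of $0,\dots,e$ is an $L$-history.

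Given a model, take the point $e$ provided by $\psi_{\mathit{ends}}$. By Lemma 2 and the previous paragraph, the trace of $0,\dots,e$ is an $L$-history. It is accepted by (R5) and $\psi_{\mathit{ends}}$.

Conversely, given an accepted $L$-history, write the corresponding lines and an accepting run on points $0,\dots,e$. Append two points carrying $\mathit{open}_0^M$ and any state, so that $N=e+2$. The rules are enforced only within $0,\dots,e$, where they hold by construction. The other conjuncts of $\psi_{\mathit{lines}}$ are immediate, and $\psi_{\mathit{copy}}$ holds by the first paragraph.

As for the size, comparing a label with a constant or with the next label takes length $O(a)$. So does the increment in (R3): bit $1$ changes, bit $i+1$ changes iff bit $i$ goes from $1$ to $0$, and bit $a$ does not go from $1$ to $0$. There are constantly many such tests, and all levels share them. Saying that exactly one of $\xi_1,\dots,\xi_m$ holds takes $O(m)$ further subformulas, by sharing the disjunctions $\xi_1\vee\dots\vee\xi_i$. Everything else takes a constant number of subformulas per level, state, and transition.

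Finally, $\theta_j$ has depth $j+2$, so $\psi_{\mathit{copy}}$ has depth $k+5$, while $\psi_{\mathit{lines}}$ has depth $3$. ∎

Writing $s=a+k+|\mathcal A|$, the list of subformulas can be produced in time polynomial in $s$ and in space $O(s^2)$. The formula has length $O(s^2)$, so the lower bounds do not rely on exponential compression by sharing.

*Proof of the lower bound in Theorem 1.* Take $k=d-5$ and $\mathcal A=\mathcal C$. The resulting formula is satisfiable, has size $O(a+d)$, and has no model with fewer than $2^L$ points, where
$$L=\frac{(2^a+d-8)!}{(d-5)!\,(2^a-3)!}\ \ge\ \frac{1}{(2^a+d)^8}\binom{2^a+d}{d}.\qquad∎$$

*Proof of the lower bounds in Theorem 2.* For $a=2k$ we have
$$L\ge\Big(\frac{4^k+k-3}{k}\Big)^k\ge2^{k^2}.$$
So $\varphi_{2k,k,\mathcal C}$ has size $O(k)$, and its models have at least $2^{2^{k^2}}$ points. For item 2, use $\varphi_{a,1,\mathcal C}$, which has length $O(a)$ and $L=2^a-2$.

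Now take a language in $\mathrm{NSPACE}(2^{m^2})$, with the constant $t$ of Lemma 1. Put $k=m+t$, so that $L\ge t\,2^{m^2}$. Then $w\mapsto\varphi_{2k,k,\mathcal A_w}$ reduces the language to satisfiability of formulas of size $O(m)$. An algorithm working in space $2^{o(n^2)}$ would give $\mathrm{NSPACE}(2^{m^2})\subseteq\mathrm{NSPACE}(2^{m^2/2})$, contradicting the hierarchy theorem. ∎

*Proof of the lower bounds in Theorem 3.* PSPACE-hardness already holds for $\mathsf D_{hom}$.

Fix $a\ge3$, put $q=2^a-3$, and take a language in $\mathrm{NSPACE}(m^q)$. For $k=tqm$ we have $L=\binom{k+q}{q}\ge(k/q)^q\ge tm^q$. So $w\mapsto\varphi_{a,k,\mathcal A_w}$ is a reduction to formulas of size $O(m)$. An algorithm working in nondeterministic space $O(n^r)$, where we may assume $2\le r<q$, would give $\mathrm{NSPACE}(m^q)\subseteq\mathrm{NSPACE}(m^r)$. This again contradicts the hierarchy theorem.

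If $g$ is unbounded, then for every $a$ all sufficiently large formulas with $a(\varphi)\le a$ satisfy $a(\varphi)\le g(|\varphi|)$. By item 1, no polynomial bounds the space needed for them all.

Finally, let $g(n)\ge\varepsilon\log_2n$ for large $n$, and take a language in $\mathrm{NSPACE}(2^{P(m)})$ for a polynomial $P(m)\geq m$. Put $k=P(m)+t$ and $a=\lceil\log_2(k+3)\rceil$. Then $L\ge\binom{2k}{k}\ge2^k\ge t\,2^{P(m)}$. Conjoin $\varphi_{a,k,\mathcal A_w}$ with fresh letters until its size $n$ satisfies $g(n)\ge a$. It suffices to add $O(2^{a/\varepsilon})$ letters, which is polynomial in $m$. ∎

## 4 Sketches of homogeneous models

We now introduce the representation behind the upper bounds. As in the compass structures of [4], we call the set of intervals with left endpoint $x$ *column $x$*. The contraction in [4] works on rows. We instead build a model column by column, from right to left.

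Fix $\varphi$, and let $n=|\varphi|$, $a=a(\varphi)$, and $d=d(\varphi)$. A *colour* is a set of $\langle A\rangle$-subformulas of $\varphi$, so there are $2^a$ colours. The truth of $\langle A\rangle\psi$ on $[x,y]$ does not depend on $x$. We write $\chi(y)$ for the set of $\langle A\rangle$-subformulas true on the intervals ending at $y$.

A subformula is *basic* if it is a letter or has the form $\langle B\rangle\psi$ or $\langle D\rangle\psi$. The *type* $\mathrm{tp}(x,y)$ is the set of basic subformulas true on $[x,y]$. Every $\psi\in\mathrm{Cl}(\varphi)$ is a Boolean combination of basic subformulas and $\langle A\rangle$-subformulas. For a set $F$ of basic subformulas and a colour $c$, we write $(F,c)\models\psi$ if this combination is true when exactly the members of $F\cup c$ are.

Let $f_x(\psi)=\min\{y\ge x:\psi\text{ holds on }[x,y]\}$. Then
$$\begin{aligned}\langle B\rangle\psi\text{ holds on }[x,y]&\iff y>f_x(\psi),\\ \langle D\rangle\psi\text{ holds on }[x,y]&\iff y>\min_{x'>x}f_{x'}(\psi).\end{aligned}\tag{1}$$
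By (1) and homogeneity, a basic subformula changes its truth value at most once along a column. Also, for $x<y$,
$$\langle D\rangle\psi\text{ holds on }[x,y]\iff\langle D\rangle\psi\text{ holds on }[x+1,y]\ \text{ or }\ y>f_{x+1}(\psi).\tag{2}$$

**Definition 1.** A point $y\ge z$ is *live at $z$* if $y=N$, or if $y=f_x(\psi)$ for some $x\le z$ and $\psi\in\mathrm{Cl}(\varphi)$. The *width* of a model is the maximum, over $z$, of the number of points live at $z$.

The point $z$ is itself live at $z$, since it equals $f_z(\varphi)$ or $f_z(\neg\varphi)$.

**Definition 2.** A *record* is a triple $(F,C,u)$, where $F$ is a set of basic subformulas, $C$ is a nonempty set of colours, and $u\in\{0,1\}$. It *sees* $\psi$ if $(F,c)\models\psi$ for some $c\in C$. A *sketch* is a finite sequence of records. It is *sharp* if, for each $\psi\in\mathrm{Cl}(\varphi)$, the first record that sees $\psi$, if any, has $u=1$. It is *accepting* if its last record has $u=1$ and sees $\varphi$.

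A *segment* is a nonempty set of consecutive points. A sketch $(F_i,C_i,u_i)_{1\le i\le m}$ *describes* column $x$ through a partition of $\{x,\dots,N\}$ into segments $I_1<\dots<I_m$ if, for each $i$:

- $\mathrm{tp}(x,y)=F_i$ for all $y\in I_i$;
- $C_i=\{\chi(y):y\in I_i\}$;
- $u_i=1$ iff $I_i$ is a singleton.

Let $\sigma=(F_i,C_i,u_i)_{1\le i\le m}$, with $m\ge0$. A sketch $\sigma'=(F'_i,C_i,u_i)_{0\le i\le m}$, with $C_0=\{c\}$ and $u_0=1$, *extends* $\sigma$ if both are sharp and the following hold for all subformulas of the indicated forms.

- **(E1)** For $i\ge1$ and a letter $p$: $p\in F'_i$ iff $p\in F'_0\cap F_i$.
- **(E2)** $\langle A\rangle\psi\in c$ iff some record of $\sigma'$ sees $\psi$.
- **(E3)** $\langle B\rangle\psi\in F'_i$ iff some record of $\sigma'$ with index below $i$ sees $\psi$.
- **(E4)** $\langle D\rangle\psi\in F'_i$ iff $i\ge1$ and either $\langle D\rangle\psi\in F_i$ or some record of $\sigma$ with index below $i$ sees $\psi$.

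A *merge* replaces adjacent records $(F,C,u)$ and $(F,C',u')$ by $(F,C\cup C',0)$. A *move* is an extension followed by any number of merges.

**Lemma 4.** *A sketch reached from the empty sketch in $h\ge1$ moves describes the first column of a model with $h$ points. If the sketch is accepting, that model is a model of $\varphi$.*

*Proof.* The second statement follows from the first. We prove the first by induction on $h$. A merge just joins two segments, so it suffices to treat extensions.

Let $\sigma$ be empty, or describe the first column of a model through $I_1,\dots,I_m$. Let $\sigma'$ extend $\sigma$. Prepend a point $x$ carrying the letters in $F'_0$. No modality looks to the left of the current interval, so truth on the old intervals is unchanged. Put $I_0=\{x\}$, $\chi'(x)=c$, and $\chi'(y)=\chi(y)$ for $y>x$. We show, by induction on $\psi\in\mathrm{Cl}(\varphi)$, that for all $i$ and all $y\in I_i$,
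$$\psi\text{ holds on }[x,y]\iff(F'_i,\chi'(y))\models\psi.\tag{3}$$

For letters this follows from (E1) and homogeneity. The Boolean cases are immediate.

Assume (3) for $\psi$. Then record $i$ of $\sigma'$ sees $\psi$ iff $\psi$ holds on $[x,y]$ for some $y\in I_i$. So (E2) gives (3) for $\langle A\rangle\psi$ at $y=x$, and for $y>x$ it holds by the definition of $\chi$.

Since $\sigma'$ is sharp, $f_x(\psi)$, if finite, forms a singleton segment. Hence, for $y\in I_i$, we have $y>f_x(\psi)$ iff a record of $\sigma'$ with index below $i$ sees $\psi$. So (1) and (E3) give (3) for $\langle B\rangle\psi$. Likewise, since $\sigma$ is sharp, for $i\geq1$ we have $y>f_{x+1}(\psi)$ iff a record of $\sigma$ with index below $i$ sees $\psi$. So (2) and (E4) give (3) for $\langle D\rangle\psi$; when $i=0$, both sides are false.

By (3), $\chi(x)=c$ and $\sigma'$ describes column $x$. ∎

**Lemma 5.** *If $\varphi$ has a model of width at most $K$, then an accepting sketch can be reached from the empty one by moves that each end in a sketch with fewer than $2K$ records.*

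*Proof.* Partition $\{z,\dots,N\}$ into the singletons of the points live at $z$ and the nonempty gaps between them. Call this partition $P_z$. It has fewer than $2K$ segments, since $z$ and $N$ are live.

For $x\le z$, the type $\mathrm{tp}(x,\cdot)$ is constant on each segment of $P_z$. Indeed, if a basic subformula $\xi$ changes its value between $[x,y]$ and $[x,y+1]$, with $y\ge z$, then $y+1$ is $f_x(\xi)$ or $f_x(\neg\xi)$, and so it is live at $z$.

Let $\sigma_z$ describe column $z$ through $P_z$, and let $\sigma_{N+1}$ and $P_{N+1}$ be empty. Let $\sigma'_z$ describe column $z$ through $\{z\}$ followed by $P_{z+1}$. Each finite $f_z(\psi)$ or $f_{z+1}(\psi)$ equals $z$ or is live at $z+1$, so $\sigma_{z+1}$ and $\sigma'_z$ are sharp. Conditions (E1)–(E4) then follow from homogeneity, the semantics of $\langle A\rangle$, (1), and (2), respectively. Thus $\sigma'_z$ extends $\sigma_{z+1}$.

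Every point greater than $z$ that is live at $z$ is also live at $z+1$. Hence $\sigma_z$ is obtained from $\sigma'_z$ by merges. Finally, $\sigma_0$ is accepting, since $\{N\}$ is a segment of $P_0$. ∎

**Theorem 5.** *Suppose that all models of $\varphi$ have width at most $K$. If $\varphi$ is satisfiable, it has a model with at most $2^{2K(n+2^a+1)}$ points. Given $K$, its satisfiability can be decided in nondeterministic space $O(K(n+2^a))$.*

*Proof.* A record takes $n+2^a+1$ bits, so there are at most $2^{2K(n+2^a+1)}$ sketches with fewer than $2K$ records. A shortest sequence of moves as in Lemma 5 repeats no sketch, and Lemma 4 turns it into a model. The algorithm guesses the moves one at a time. It stores two sketches of at most $2K$ records, and uses $O(n)$ further bits to evaluate formulas on a pair $(F,c)$. ∎

## 5 The width of a model is at most binomial

It remains to bound the width. Fix a model and a point $z$. The argument has four steps.

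**Step 1: Live points end the segments of an iterated partition.**

Let $X$ contain the following points:

- for each letter $p$ of $\varphi$ carried by $z$, the last $y$ such that $p$ holds on $[z,y]$;
- for each subformula $\langle D\rangle\psi$, the point $\min_{x>z}f_x(\psi)$, if it is finite.

Then $|X|\le n$. Let $Q_0$ be the partition of $\{z,\dots,N\}$ obtained by cutting immediately after each point of $X$. A point is *fresh* in a segment if no earlier point of that segment has its colour. Obtain $Q_{j+1}$ from $Q_j$ by cutting each segment immediately after each of its fresh points.

**Lemma 6.** *Let $x\le z$, and let $\psi\in\mathrm{Cl}(\varphi)$ have depth at most $j$.*

1. *If $y$ and $y'$ have the same colour and lie in the same segment of $Q_j$, then $\psi$ has the same truth value on $[x,y]$ and on $[x,y']$.*
2. *If $z\le f_x(\psi)\le N$, then $f_x(\psi)$ is the last point of a segment of $Q_{j+1}$.*

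*Proof.* Item 1 forces such an $f_x(\psi)$ to be fresh in its segment of $Q_j$, so it implies item 2. We prove item 1 by induction on $\psi$, for all $x$ and $j$ at once.

The Boolean cases are immediate, and the truth of $\langle A\rangle\xi$ is determined by the colour. A letter holds on $[x,y]$ iff it holds on both $[x,z]$ and $[z,y]$, so its truth is constant on the segments of $Q_0$.

Let $\psi$ be $\langle B\rangle\xi$ or $\langle D\rangle\xi$, where $\xi$ has depth at most $j-1$. By (1), there is a threshold $T$ such that $\psi$ holds on $[x,y]$ iff $y>T$. If $T<z$ or $T=\infty$, we are done. Otherwise, either $T\in X$ or $T=f_{x'}(\xi)$ for some $x'\le z$. In both cases $T$ ends a segment of $Q_j$, by the definition of $Q_0$ or by item 2 for $\xi$. So the truth of $\psi$ is constant on the segments of $Q_j$. ∎

Hence at most $|Q_{d+1}|$ points are live at $z$.

**Step 2: Counting the segments.**

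A segment may split into as many as $2^a+1$ parts, but its early parts contain few colours. This is where the binomial coefficient comes from.

**Lemma 7.** *Every model has width at most $(n+1)\binom{2^a+d+1}{d+1}$.*

*Proof.* Let the *rank* of a segment be the number of colours among its points other than the last. A segment of rank $r$ has exactly $r$ fresh points other than its last point. One round of cutting therefore splits it into $r+1$ segments, whose ranks are, from left to right, at most $0,1,\dots,r$.

It follows by induction that $j$ rounds split a segment of rank at most $r$ into at most $\binom{r+j}{j}$ segments, because
$$\sum_{i=0}^r\binom{i+j}{j}=\binom{r+j+1}{j+1}.$$
The partition $Q_0$ has at most $n+1$ segments, each of rank at most $2^a$. Take $j=d+1$. ∎

**Step 3: Formulas of bounded length and formulas without infixes.**

The first bound below is the counterpart for $\mathsf{ABD}_{hom}$ of [6, Lemma 13].

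**Lemma 8.** *Every model has width at most $2n\cdot2^{\ell(\varphi)}+1$. If $\langle D\rangle$ does not occur in $\varphi$, every model has width at most $2n\cdot2^n+1$.*

*Proof.* For $x\le z$, let $Y_x(\psi)=\{y\ge z:\psi\text{ holds on }[x,y]\}$. Let $\rho(\psi)$ be the number of distinct sets $Y_x(\psi)$. If $f_x(\psi)\ge z$, then $f_x(\psi)=\min Y_x(\psi)$. So at most $1+\sum_{\psi\in\mathrm{Cl}(\varphi)}\rho(\psi)$ points are live at $z$.

The set $Y_x(p)$ is empty or equal to $Y_z(p)$, so $\rho(p)\le2$. Clearly $\rho(\langle A\rangle\psi)=1$, $\rho(\neg\psi)=\rho(\psi)$, and $\rho(\psi\vee\xi)\le\rho(\psi)\rho(\xi)$. Each threshold in (1) is smaller than $z$, or equals $\min Y_{x'}(\psi)$ for some $x'\le z$, or equals $\min_{x'>z}f_{x'}(\psi)$. Hence $\rho(\langle B\rangle\psi)$ and $\rho(\langle D\rangle\psi)$ are at most $\rho(\psi)+2$. By induction, $\rho(\psi)\le2^{\ell(\psi)}$ for every subformula $\psi$, which gives the first bound.

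Without $\langle D\rangle$, an induction on $\psi$ shows that $Y_x(\psi)$ depends on $x$ only through $\mathrm{tp}(x,z)$. Indeed, $Y_x(p)$ is $Y_z(p)$ if $p\in\mathrm{tp}(x,z)$, and is empty otherwise. Similarly, $Y_x(\langle B\rangle\psi)$ is $\{z,\dots,N\}$ if $\langle B\rangle\psi\in\mathrm{tp}(x,z)$, and otherwise consists of the points above $\min Y_x(\psi)$. The other cases are immediate. So $\rho(\psi)\le2^n$. ∎

**Step 4: The upper bounds.**

*Proof of the upper bound in Theorem 1.* We have $\binom{2^a+d+1}{d+1}\le(2^a+1)\binom{2^a+d}{d}$. By Theorem 5 and Lemma 7, the logarithm of the number of points of a shortest model is at most
$$2(n+1)(2^a+1)(n+2^a+1)\binom{2^a+d}{d}\ \le\ 2(2^a+n+1)^3\binom{2^a+d}{d}.$$
The right-hand side is nondecreasing in $n$, $a$, and $d$. ∎

*Proof of the upper bounds in Theorem 2.* Since $a+d\le n$,
$$\binom{2^a+d+1}{d+1}\le(2^a+1)^{d+1}\le2^{(a+1)(d+1)}\le2^{(n+2)^2/4}.$$
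Theorem 5 and Lemma 7 give models with at most $2^{2^{n^2/4+O(n)}}$ points. With Savitch's theorem, they also give space $2^{O(n^2)}$. Items 2 and 3 follow from Theorem 5 and Lemma 8. ∎

*Proof of the upper bounds in Theorem 3.* We also have $\binom{2^a+d+1}{d+1}\le(d+2)^{2^a}$. So satisfiability is decidable in nondeterministic space
$$O\big(n\,(n+2^a)\,(n+2)^{2^a}\big).$$
For fixed $a$ this is $O(n^{2^a+2})$. By Savitch's theorem, the problem is then in PSPACE, and this also covers bounded $g$.

If $g(n)=o(\log n)$, the bound is $2^{n^{o(1)}}$. EXPSPACE-hardness would then give $\mathrm{EXPSPACE}\subseteq\mathrm{NSPACE}(2^m)$, contradicting the hierarchy theorem. ∎

## 6 Conclusions

Over finite homogeneous models, the passage from $\mathsf{BD}_{hom}$ to $\mathsf{ABD}_{hom}$ is governed by $\binom{2^a+d}{d}$. This quantity is polynomial in $d$ when $a$ is fixed, exponential when $2^a$ is about $d$, and $2^{\Theta(n^2)}$ when $a$ and $d$ are both proportional to $n$. In the size measure of [4], the small model bound of that paper can therefore be improved only in the constant in front of $n^2$, which Section 5 lowers to $1/4$.

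Two further consequences follow. First, $\varphi_{a,k,\mathcal A}$ uses $\langle A\rangle$ only to read letters at the right endpoint. With the suffix modality $\langle E\rangle$, one can replace $\langle A\rangle b_i$ by $b_i\vee\langle E\rangle b_i$ and $\langle D\rangle$ by $\langle B\rangle\langle E\rangle$. So the quadratic exponent is also unavoidable for $\mathsf{BE}_{hom}$, both for model size and for space, when size counts distinct subformulas.

Second, under homogeneity, shared subformulas cannot be renamed away at linear cost. By Theorem 2, a transformation of $\mathsf{ABD}_{hom}$ formulas that preserves satisfiability and never shortens the shortest model must map some formulas of size at most $n$ to formulas of length $\Omega(n^2)$.

We leave open the best constant in front of $n^2$, the exact space exponent between $2^a-3$ and $2^a+2$, and the corresponding trade-off over infinite orders.
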